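# Testing the Average of Cross-Fitted Models: How Many Splits Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting produces many models, and a natural one to use afterwards is their average. Central limit theorems for cross-fitting cover the average of their risks, which is a different quantity. I ask when the risk of the average model can be estimated at the root-$n$ rate if the learning algorithm may converge arbitrarily slowly. For repeated $K$-fold cross-fitting with squared or logarithmic loss, this is possible if and only if the number of repetitions is at least of order $\sqrt n$. For absolute loss the threshold is $n$. The lower bound covers every estimator computed from the data, the splits and the fitted models, and it holds for deterministic, stable algorithms. Its source is that folds are disjoint. For independent splits with the same training size, I construct asymptotically exact confidence intervals that need only a diverging number of splits for squared loss, and a logarithmic number for logarithmic loss.

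## 1 Introduction

An analyst who trains and tests on one dataset wants to know how well the model she will use performs. Fava (2025) shows that multiple sample splits let her use all $n$ observations for testing. His central limit theorem (CLT) is *rate-free*: the trained model must converge, but may do so at any speed. Its target is the average risk of the split-specific models, that is, the risk of one model drawn from them at random. For a convex loss, the analyst does at least as well by averaging their predictions. This paper asks whether that average model can be tested too.

Take the example of predicting a binary poverty indicator $Y$ from covariates $X$. Let $\hat\eta_s$ be the model trained without the test set $s$. With $J$ test sets, the average model is $\bar\eta=J^{-1}\sum_s\hat\eta_s$, and the two targets are

$$\theta_{\hat\eta}=\frac1J\sum_s P(y-\hat\eta_s)^2,\qquad \theta_{\bar\eta}=P(y-\bar\eta)^2,$$

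where $P$ integrates over a new observation. Fava (2025, Section 1 and Appendix A) states that they coincide for binary outcomes. This is correct for absolute error. For squared error, the identity of Krogh and Vedelsby (1995) gives

$$\theta_{\hat\eta}-\theta_{\bar\eta}=\frac1J\sum_sP(\hat\eta_s-\bar\eta)^2 .$$

The gap can far exceed $n^{-1/2}$ for a slowly converging algorithm, however many splits are used.

To see what makes $\theta_{\bar\eta}$ hard to estimate, expand the square:

$$\theta_{\bar\eta}=\frac1{J^2}\sum_{s,s'}P\big[(y-\hat\eta_s)(y-\hat\eta_{s'})\big].$$

Each term can be tested on $s\cap s'$. With $M$ repetitions of $K$-fold cross-fitting, this intersection is empty for a fraction $(K-1)/(MK)$ of the pairs. One might hope to recover those terms from the other pairs, from in-sample predictions, or from stability of the algorithm. In general, none of these works.

The paper has three results. Let $\varepsilon$ be the distance between a trained model and its limit. Let $\beta=2$ for squared or logarithmic loss, and $\beta=1$ for absolute loss.

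1. Under repeated cross-fitting, every estimator has worst-case error at least of order $(\varepsilon/\sqrt M)^\beta$ when $M\le n$. This remains so with polynomially many further repetitions run only for testing.
2. An out-of-fold estimator attains this order, up to the usual $n^{-1/2}$ sampling error. Rate-free inference is therefore possible exactly when $M$ is at least of order $n^{1/\beta}$.
3. Independent splits avoid the $\sqrt n$ barrier. Any $J\to\infty$ gives an exact full-sample interval for squared loss, and $J$ of order $\log n$ does so for logarithmic loss.

Section 2 gives the setup. Section 3 treats cross-fitting, Section 4 treats independent splits, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related Work

The data-dependent targets in Bayle et al. (2020), Austern and Zhou (2025) and Fava (2025) are averages of risks. Fava (2026) extends the CLT to nonregular problems and keeps that target. Bengio and Grandvalet (2004) and Luo and Barber (2024) prove impossibility results for other questions: estimating the variance of cross-validation, and testing the expected performance of a black-box algorithm.

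The risk of an ensemble is traditionally estimated out of bag (Breiman, 1996), and the bias of this estimate in finite ensembles is known (Bylander, 2002). Gan, Zheng and Allen (2022) obtain confidence intervals for ensembles on independent subsamples by verifying stability. The closest work to Section 4 is Du et al. (2024). They estimate squared risk on pairwise intersections of test sets, an idea also used by Masegosa et al. (2020). Their error bound contains a $\log n/\sqrt n$ term and the convergence rates of the base risks. I obtain a rate-free CLT and cover nonpolynomial losses. I know of no earlier lower bound on the number of cross-fitting repetitions needed to test the average model.

Several tools are borrowed. Lemma A.1 is the bagging inequality of Soloff, Barber and Willett (2024), generalized by Barber and Samworth (2026). Lemma A.2 is the covariance argument behind loss stability (Kumar et al., 2013; Bayle et al., 2020). The lower bound compares two priors, in the spirit of moment matching (Cai and Low, 2011). The estimator in Section 4 is a product of Horvitz–Thompson factors, a device also used in population recovery (Dvir et al., 2012).

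## 2 Setup

The data $D=(W_i)_{i\in[n]}$, with $W_i=(Y_i,X_i)$, are iid from $P$ and have empirical measure $\mathbb P_n$. Fix $K\ge2$ and let $n=Kb$ with $b\ge2$. For a test set $s\subset[n]$ of size $b$, an algorithm $\mathcal A$ uses the complement $\tilde s$ to produce a model $\hat\eta_s$ with values in $[0,1]$. It may use a random seed, drawn independently for each fit. The law of its output does not depend on the order of the training sample, which shuffling ensures. Both $P$ and $\mathcal A$ may vary with $n$.

I compare two procedures with the same training size:

- *Repeated cross-fitting* draws $M$ independent uniform partitions $(s_{m,k})_{k\le K}$ of $[n]$ into equal folds, giving $J=MK$ models.
- *Repeated sample-splitting* draws $J$ independent uniform test sets $s_1,\dots,s_J$.

For a loss $\ell(w,u)$, write $\ell(\eta)$ for the function $w\mapsto\ell(w,\eta(x))$. The target is $\theta_{\bar\eta}=P\ell(\bar\eta)$, where $\bar\eta$ averages the $J$ models. An *estimator* is any measurable function of the data, the splits and the fitted models. It may evaluate those models at any point.

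Let $\eta^*$ be a nonrandom $[0,1]$-valued function, and let $\varepsilon\in(0,1]$ satisfy

$$E\,P(\hat\eta_s-\eta^*)^2\le\varepsilon^2 .$$

For bounded Lipschitz losses, $\varepsilon\to0$ implies the convergence condition of Fava (2025). I call a procedure *rate-free* if some estimator has error $O_P(n^{-1/2})$ along every sequence $(P,\mathcal A)$ with $\varepsilon\to0$.

The next two assumptions share an exponent $\beta\in[1,2]$. The first is used for upper bounds and the second for lower bounds.

**Assumption 2.1.** The loss is bounded and Lipschitz in $u$, uniformly in $w$. If $\beta>1$, its derivative $\ell'$ in $u$ is uniformly $(\beta-1)$-Hölder.

**Assumption 2.2.** The loss is bounded and depends on $w$ only through $y$. For some law $Q$, $u_0\in(0,1)$ and $\kappa\ne0$, the function $\lambda(u)=\int\ell(y,u)\,dQ(y)$ satisfies

$$\tfrac12\{\lambda(u_0+t)+\lambda(u_0-t)\}-\lambda(u_0)=(\kappa+o(1))|t|^\beta\quad\text{as }t\to0 .$$

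**Example 1 (Smooth losses).** For binary outcomes, squared error satisfies both assumptions with $\beta=2$. So does logarithmic loss, with predicted probability $\delta+(1-2\delta)u$ for a fixed $\delta\in(0,1/2)$.

**Example 2 (Absolute loss).** For $y\in[0,1]$ and $1\le\beta<2$, the loss $|y-u|^\beta$ satisfies both assumptions. Take $Q$ uniform on $\{0,1/2,1\}$ and $u_0=1/2$.

The positive results establish, for suitable estimators $\hat\theta$, that

$$\hat\theta-\theta_{\bar\eta}=(\mathbb P_n-P)\ell(\eta^*)+o_P(n^{-1/2}).\tag{2.1}$$

This yields a confidence interval. Let $\sigma^2$ be the variance of $\ell(\eta^*)(W)$. Let $\hat\sigma^2$ be the average over test sets $s$ of the sample variance of $\ell(\hat\eta_s)(W_i)$, $i\in s$. For a bounded Lipschitz loss, $E|\hat\sigma^2-\sigma^2|=O(\varepsilon+n^{-1/2})$. If $\varepsilon\to0$ and $\sigma$ is bounded away from zero, (2.1) and Lindeberg's theorem show that $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has limiting coverage $1-\alpha$.

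## 3 The Average Model under Repeated Cross-Fitting

### 3.1 Main Result

The lower bound holds within a class that satisfies the usual regularity conditions. Let $\mathcal C_n(\varepsilon)$ contain the pairs $(P,\mathcal A)$ such that:

1. $X$ is discrete, and $Y\sim Q$ is independent of $X$;
2. $\mathcal A$ is deterministic, and all its predictions lie within $\varepsilon$ of $u_0$;
3. replacing one training observation by an independent copy changes the prediction at a new $X$ by at most $\varepsilon^2/n$ in mean square.

When $\varepsilon\to0$, the last condition gives the $o(1/n)$ stability used in cross-validation CLTs. I also give the analyst extra fits: she observes $N\ge M$ repetitions, of which the first $M$ define $\bar\eta$.

**Theorem 3.1 (Lower bound for all estimators).** *Let Assumption 2.2 hold and fix $a\ge1$. There is $c>0$ such that, for all sequences with $\varepsilon\to0$, $M\le n$ and $M\le N\le n^a$,*

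$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{(P,\mathcal A)\in\mathcal C_n(\varepsilon)}\Pr\left\{|\hat\theta-\theta_{\bar\eta}|\ge c\Big(\frac{\varepsilon}{\sqrt M}\Big)^{\beta}\right\}\ge\frac16 .$$

For squared loss and bounded $M$, root-$n$ estimation over this class requires $\varepsilon=O(n^{-1/4})$. The rate familiar from double machine learning (Chernozhukov et al., 2018) is unnecessary for $\theta_{\hat\eta}$, but it returns for $\theta_{\bar\eta}$.

The proof rests on the overlap between training sets. Two training sets from different repetitions share a fraction close to $(K-1)/K$ of their observations. Two from the same partition share exactly $(K-2)/(K-1)$. I construct two prediction rules whose covariances, as functions of the overlap, agree to high order at the first value and differ at the second. Held-out predictions only reveal overlaps of the first kind, while the average model depends on both.

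For classification, the same construction rules out any polynomial rate under convergence alone.

**Proposition 3.1 (Classification).** *Let $\ell(y,u)=\mathbb I\{y\ne\mathbb I(u>1/2)\}$, let $M$ and $N$ be as above, and let $p_n\in(0,1]$. Consider the pairs $(P,\mathcal A)$ whose predictions vanish outside a nonrandom set of probability $p_n$. Over this class, the conclusion of Theorem 3.1 holds with $cp_n$ in place of $c(\varepsilon/\sqrt M)^\beta$.*

### 3.2 A Matching Central Limit Theorem

Let $\check\eta_i$ average the $M$ models that were not trained on observation $i$. The out-of-bag estimator for this design is

$$\hat\theta_{\rm cf}=\frac1n\sum_{i=1}^n\ell\big(W_i,\check\eta_i(X_i)\big).$$

It needs no additional fits.

**Theorem 3.2 (Upper bound and CLT).** *Let Assumption 2.1 hold and put $h=\varepsilon/\sqrt M$. For a constant $C$ depending only on $K$ and $\ell$,*

$$E\big|\hat\theta_{\rm cf}-\theta_{\bar\eta}-(\mathbb P_n-P)\ell(\eta^*)\big|\le C\big(\varepsilon n^{-1/2}+h\,n^{(1-\beta)/2}+h^\beta\big).$$

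*Hence $E|\hat\theta_{\rm cf}-\theta_{\bar\eta}|=O(n^{-1/2}+h^\beta)$. If $\varepsilon\to0$ and $\sqrt n\,h^\beta\to0$, then (2.1) holds.*

**Corollary 3.1 (The required number of repetitions).** *Under Assumptions 2.1 and 2.2, repeated cross-fitting is rate-free if and only if*

$$\liminf_{n\to\infty}M/n^{1/\beta}>0 .$$

*In that case $\hat\theta_{\rm cf}$ satisfies (2.1) whenever $\varepsilon\to0$.*

## 4 The Average Model under Repeated Sample-Splitting

### 4.1 A Central Limit Theorem with Few Splits

Under cross-fitting, smoothness beyond two derivatives does not lower the threshold. Independent splits behave differently, because any $d$ test sets have $n/K^d$ observations in common on average.

To use these intersections, first consider a complex-valued loss $\psi(w)e^{\zeta(u-p)}$. At $u=\bar\eta(x)$ it factors over the $J$ models. Weighting each held-out increment by $K$ gives the estimator

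$$\frac1n\sum_{i=1}^n\psi(W_i)\prod_{m:\,i\in s_m}\Big\{1+K\big(e^{\zeta(\hat\eta_{s_m}(X_i)-p)/J}-1\big)\Big\}.\tag{4.1}$$

I approximate a general loss by a mixture of such exponentials, and define $\hat\theta_{\rm ss}$ as the real part of the same mixture of (4.1). The mixtures are given in Appendix A.3 and depend only on $\ell$, $K$ and $J$. For squared error,

$$\hat\theta_{\rm ss}=\frac1n\sum_{i=1}^n\left[\Big(Y_i-\frac KJ\sum_{m:\,i\in s_m}\hat\eta_{s_m}(X_i)\Big)^2-\frac{K(K-1)}{J^2}\sum_{m:\,i\in s_m}\hat\eta_{s_m}(X_i)^2\right].$$

**Theorem 4.1 (CLT for independent splits).** *Let $\varepsilon\to0$. Then $\hat\theta_{\rm ss}$ satisfies (2.1) in each of the following cases, where all bounds on the loss are uniform in $w$.*

*(a) The loss is a polynomial in $u$ of fixed degree with bounded coefficients, and $J\to\infty$.*

*(b) The loss extends to a bounded holomorphic function of $u$ on a fixed complex neighborhood of $[0,1]$, and $J\ge C\log n$ for a sufficiently large $C=C(K,\ell)$.*

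*(c) The loss has bounded Hölder norm of order $\beta'>2$ in $u$, and $J/n^{1/\beta'}\to\infty$.*

*In case (a), the error is $O_P(n^{-1/2})$ even if $J$ stays bounded.*

### 4.2 Comparison of the Two Procedures

**Table 1.** Number of fits for rate-free root-$n$ estimation of $\theta_{\bar\eta}$

| Loss | Cross-fitting (necessary and sufficient) | Independent splits (sufficient) |
|---|---|---|
| Squared | order $\sqrt n$ | any number |
| Logarithmic | order $\sqrt n$ | order $\log n$ |
| Order $\beta'>2$, satisfying Assumption 2.2 | order $\sqrt n$ | $J\gg n^{1/\beta'}$ |
| Absolute | order $n$ | not studied here |

For $\theta_{\hat\eta}$, disjoint folds are an advantage: a single partition already attains the full-sample variance (Fava, 2025). For $\theta_{\bar\eta}$, the ranking reverses. Take squared loss and $J\to\infty$ with $J=o(\sqrt n)$. Independent splits then give an exact interval of length $O(n^{-1/2})$. With the same number of cross-fitted models, no estimator is root-$n$ consistent for all convergent algorithms.

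An analyst who cannot afford enough repetitions can average only the first model from each repetition. Those models come from independent splits, so Theorem 4.1 applies to their average.

## 5 Conclusion

Rate-free inference extends from the average of risks to the risk of the average model, at a computational price that depends on how the sample is split. Under cross-fitting, that price is of order $\sqrt n$ repetitions for smooth curved losses and $n$ for absolute loss. For smooth losses, independent splits remove most of it.

The lower bound is a worst-case statement. Its algorithms are artificial, and its constant can be small. It does not cover an analyst who has new covariate data, knows the algorithm's structure, or refits on subsets of her choosing. I have not shown that the conditions in Theorem 4.1(b) and (c) are necessary.

## Appendix A: Proofs

For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a random function, $\|g\|^2=E\,P|g|^2$. Both may be complex-valued. Constants do not depend on $n,M,N,J$ or $\varepsilon$.

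### A.1 Two Lemmas

**Lemma A.1.** *Let $s$ be a uniform $b$-subset of $[n]$, and let $F$ be square integrable. Then*

$$\frac1n\sum_{i=1}^n\big|E[F\mid i\in s]-EF\big|^2\le\frac{E|F|^2}{b}.$$

*Proof.* The $i$th difference is $(n/b)\operatorname{Cov}(F,\mathbb I\{i\in s\})$. The covariance matrix of the indicators has operator norm $b(n-b)/\{n(n-1)\}\le b/n$. By Cauchy–Schwarz, the vector of covariances with $F$ has squared length at most $(b/n)E|F|^2$. ∎

Let $z_s$ be a fixed bounded transformation of $\hat\eta_s$, and let $z^*$ be a nonrandom function. Averaging over a uniform test set and its seed, define

$$\bar z=E[z_s\mid D],\qquad \bar z_i=E[z_s\mid D,\,i\in s],\qquad \bar z_{ij}=E[z_s\mid D,\,i,j\in s].$$

The function $\bar z_i$ does not use $W_i$, and $\bar z_{ij}$ uses neither $W_i$ nor $W_j$. Apply Lemma A.1 pointwise to $z_s-z^*$, first for $s$ and then for $s\setminus\{i\}$ given $i\in s$. By symmetry in the indices and $1/(b-1)\le 2K/n$,

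$$\max\{\|\bar z_i-\bar z\|,\ \|\bar z_i-\bar z_{ij}\|\}\le\sqrt{2K/n}\;\|z_s-z^*\|.\tag{A.1}$$

Jensen's inequality also gives $\|\bar z_i-z^*\|\le\|z_s-z^*\|$.

**Lemma A.2.** *Fix $I\subseteq[n]$. For distinct $i,j\in I$, let $g,g_i,g_{ij}$ be random functions built from $D$ and independent randomness. Suppose $g_i$ does not use $W_i$, and $g_{ij}$ uses neither $W_i$ nor $W_j$. If $\|g_i\|\le\Lambda$ and $\|g_i-g\|,\|g_i-g_{ij}\|\le\Lambda/\sqrt n$, then*

$$\Big\|\frac1n\sum_{i\in I}\{g_i(W_i)-Pg\}\Big\|\le\frac{3\Lambda}{\sqrt n}.$$

*Proof.* Put $e_i=g_i(W_i)-Pg_i$ and $e_{ij}=g_{ij}(W_i)-Pg_{ij}$. Integrating over $W_j$ shows that $e_{ij}$ is orthogonal to $e_j$ and $e_{ji}$. Likewise, $e_{ji}$ is orthogonal to $e_i$. Hence

$$|Ee_i\overline{e_j}|=|E(e_i-e_{ij})\overline{(e_j-e_{ji})}|\le\Lambda^2/n,$$

and $\|\sum_{i\in I}e_i\|^2\le2n\Lambda^2$. Replacing each $Pg_i$ by $Pg$ adds at most $\Lambda/\sqrt n$ to the norm of the average. ∎

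### A.2 Proofs for Section 3

#### Proof of Theorem 3.1

The proof has four steps. I construct two Gaussian prediction rules, show that their held-out predictions are indistinguishable, separate the risks of their averages, and embed both in one algorithm.

**Step one: two covariance functions.** Put

$$q=\frac{K-1}K,\qquad t_0=\frac{K-2}{K-1},\qquad t_{ss'}=\frac{|\tilde s\cap\tilde s'|}{n-b}.$$

Distinct folds of one partition have $t_{ss'}=t_0\ne q$. Fix an integer $r>2a+1$ and write

$$\Delta(t)=(1-t)(t-q)^{2r}=\sum_{d=0}^{2r+1}\delta_dt^d .$$

Using the negative and positive parts of the coefficients, define

$$c_0(t)=t^{2r}+\sum_d\delta_d^-t^d,\qquad c_1(t)=t^{2r}+\sum_d\delta_d^+t^d .$$

Then $c_1-c_0=\Delta$, $c_0(1)=c_1(1)$ and $\Delta(t_0)>0$.

Let $w_{jd}\ge0$ be the coefficients of $c_j$. Take independent standard normals $\xi_{\mathbf i}$, indexed by tuples of length at most $2r+1$, including the empty tuple. Set

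$$G^j_s=\sum_d\sqrt{w_{jd}}\,(n-b)^{-d/2}\sum_{\mathbf i\in\tilde s^{\,d}}\xi_{\mathbf i}.\tag{A.2}$$

This is a centered Gaussian process with covariance $c_j(t_{ss'})$.

**Step two: held-out predictions.** Let $\mathcal O$ be the event that $|t_{ss'}-q|\le n^{-1/4}$ for all pairs from different repetitions. Hoeffding's inequality for sampling without replacement gives $\Pr(\mathcal O^c)\le2(NK)^2e^{-\sqrt n}\to0$.

Fix splits in $\mathcal O$ and an index $i$. Exactly one test set in each repetition contains $i$. Let $\Sigma_j$ be the $N\times N$ covariance matrix of $(G^j_s)_{s\ni i}$. The difference $\Sigma_1-\Sigma_0$ has zero diagonal, and its other entries are at most $n^{-r/2}$ in absolute value.

The matrix $(t_{ss'}-q)$ is the Gram matrix of the vectors $(\mathbf 1_{\tilde s}-q\mathbf 1)/\sqrt{n-b}$. Its entrywise powers are therefore positive semidefinite, as are those of $(t_{ss'})$. Expanding $t^{2r}$ in powers of $t-q$ and using diagonal dominance gives, for large $n$,

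$$\Sigma_j\succeq(t_{ss'}^{2r})\succeq\big((t_{ss'}-q)^{2r}\big)\succeq(K^{-2r}-Nn^{-r/2})I\succeq\tfrac12K^{-2r}I .$$

The two Kullback–Leibler divergences between these Gaussian laws sum to

$$\tfrac12\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\big\|_F^2\le CN^2n^{-r}.$$

Now take one such vector for each $i\in[n]$, built from independent arrays $\xi$. The total divergence is at most $Cn^{1+2a-r}\to0$. By Pinsker's inequality, the joint laws for $j=0$ and $j=1$ are at total variation distance $o(1)$, uniformly on $\mathcal O$.

**Step three: risks of the averages.** Give each observation an independent Bernoulli$(1/n)$ tag. Let $\phi_s=K-1$ if $\tilde s$ contains no tagged observation, and $\phi_s=-1$ otherwise. This weight will center the average prediction at $u_0$, which matters when $\beta<2$.

With probability at least $e^{-1}$ there is exactly one tag. Condition on this event. The tagged index $i_0$ is uniform, and $\phi_s=K\mathbb I\{i_0\in s\}-1$. For a function $f$, define

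$$Z^j[f]=\frac1{K\sqrt M}\sum_{m\le M}\sum_{k\le K}\phi_{s_{m,k}}f(G^j_{s_{m,k}}).$$

Given $(\xi,i_0)$, this is $M^{-1/2}$ times a sum of $M$ iid terms. Each term is the value of $f(G^j_s)$ at the fold containing $i_0$, minus its average over the folds. Let $G\sim\mathcal N(0,c_0(1))$. Each term has unconditional second moment at most $4Ef(G)^2$. By Lemma A.1, its conditional mean has second moment at most $Ef(G)^2/b$. Since $M\le n$,

$$E\,Z^j[f]^2\le(4+K)\,Ef(G)^2.\tag{A.3}$$

Let $[\cdot]_R$ denote clipping to $[-R,R]$. Write $Z^j$ and $Z^j_R$ for $Z^j[f]$ with $f(g)=g$ and $f(g)=[g]_R$. Let $E_\xi$ integrate over $\xi$ only. Given the splits and tags, $Z^j$ is centered normal, with a variance that I denote by $V_j$.

By (A.3) and Markov's inequality, there is $C_1$, independent of $R$, such that

$$V_j\le C_1,\qquad E_\xi(Z^j-Z_R^j)^2\le C_1E(G-[G]_R)^2,\qquad j=0,1,\tag{A.4}$$

with conditional probability at least $0.99$. Let $\mathcal E$ be the event that there is exactly one tag and that $\mathcal O$ and (A.4) hold. It depends only on the splits and tags, and $\Pr(\mathcal E)\ge0.36$ for large $n$.

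Within a partition, the weights sum to zero and their squares sum to $K(K-1)$. Their products over ordered pairs of distinct folds thus sum to $-K(K-1)$. On $\mathcal E$, it follows that

$$V_0-V_1=q\Delta(t_0)+O(Mn^{-r/2})\ge\tfrac12q\Delta(t_0)\tag{A.5}$$

for large $n$. By (A.4) and (A.5), the $L^\beta(\xi)$ norms of $Z^0$ and $Z^1$ are bounded and differ by at least a positive constant. By (A.4) and $\beta\le2$, the same holds for $Z^0_R$ and $Z^1_R$ once $R$ is a large enough constant.

Fix this $R$. For a constant $0<\rho\le1/(KR)$, to be chosen in step four, consider the prediction

$$u_0+\rho\varepsilon\,\phi_s[G^j_s]_R .\tag{A.6}$$

It lies within $\varepsilon$ of $u_0$. Its average over the first $M$ repetitions is $u_0+\rho hZ^j_R$, where $h=\varepsilon/\sqrt M$. The variable $Z_R^j$ is odd in $\xi$, so Assumption 2.2 gives

$$\vartheta_j:=E_\xi\lambda(u_0+\rho hZ_R^j)=\lambda(u_0)+(\kappa+o(1))(\rho h)^\beta E_\xi|Z_R^j|^\beta .$$

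The $o(1)$ is uniform because $|\rho hZ^j_R|\le\varepsilon\to0$. Hence, for some $c>0$ and all large $n$,

$$|\vartheta_0-\vartheta_1|\ge3ch^\beta\quad\text{on }\mathcal E.\tag{A.7}$$

**Step four: two priors.** Fix $n$ and a large integer $L$. Give each label $v\in[L]$ an independent fair type $\tau(v)\in\{0,1\}$ and an independent standard normal array $\xi^v$, indexed by tuples of labels.

Under hypothesis $j$, let $X=(U,T)$. The label $U$ is uniform on $\{v:\tau(v)=j\}$, or on $[L]$ if this set is empty. The tag $T$ is Bernoulli$(1/n)$, $Y\sim Q$, and the three variables are independent.

The algorithm is the same under both hypotheses. At a point with label $v$, it predicts $u_0$ if $v$ occurs in its training sample. Otherwise it predicts (A.6) with $j=\tau(v)$, computing (A.2) from $\xi^v$ and the training labels. Given the types and arrays, it is deterministic and ignores the order of its sample. This defines two priors on $(P,\mathcal A)$.

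*Stability.* As $L\to\infty$, all sampled labels are distinct with probability tending to one. Replacing one training observation then changes (A.2) by $2\{c_j(1)-c_j(1-1/(n-b))\}=O(1/n)$ in mean square. It changes $\phi_s$ with probability at most $2/n$. For large $L$, the prior expectation of the mean-square change in prediction is thus at most $C_R\rho^2\varepsilon^2/n$. Choose $\rho$ with $C_R\rho^2\le0.01$. By Markov's inequality, each prior gives $\mathcal C_n(\varepsilon)$ probability at least $0.99$.

*Information.* Consider a modified law in which $U_1,\dots,U_n$ are drawn uniformly without replacement from $[L]$. Their types are set to $j$, and the other types are independent and fair. On its support, the ratio of original to modified probabilities is

$$\frac{L(L-1)\cdots(L-n+1)}{(2|\tau^{-1}(j)|)^n}.$$

This tends to one in probability as $L\to\infty$. The total variation distance between the two laws therefore vanishes, and I may work under the modified law.

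Reveal to the analyst the data, the splits, and $(\tau(v),\xi^v)$ for every label outside the sample. Their joint law does not depend on $j$. Reveal also, for each $i$, the vector $(G^j_s)_{s\ni i}$ computed from $\xi^{U_i}$. This information determines every fitted model, because a model trained on observation $i$ predicts $u_0$ at label $U_i$. Given the rest, these $n$ vectors have the laws compared in step two. Conditional on any splits and tags in $\mathcal E$, the two hypotheses are thus at total variation distance $o(1)$ as $n\to\infty$.

*Target.* The risk $\theta_{\bar\eta}$ averages $\lambda(\bar\eta(v))$ over the labels of type $j$. Given the data, splits and types, all but $n$ of these bounded terms are iid with mean $\vartheta_j$. Hence $\theta_{\bar\eta}-\vartheta_j\to0$ in probability as $L\to\infty$.

Choose $L=L_n$ so large that the change of law costs $o(1)$ and $\Pr(|\theta_{\bar\eta}-\vartheta_j|>ch^\beta/2)\to0$. Given an estimator $\hat\theta$, test the hypotheses by selecting the nearer of $\vartheta_0$ and $\vartheta_1$. On $\mathcal E$, the two conditional error probabilities of this test sum to at least $1-o(1)$. By (A.7), a wrong selection forces $|\hat\theta-\theta_{\bar\eta}|\ge ch^\beta$, outside an event of probability $o(1)$.

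Under one of the priors, this error therefore has probability at least $0.18-o(1)$. Discarding the pairs outside $\mathcal C_n(\varepsilon)$ leaves $0.17-o(1)$, which exceeds $1/6$ for large $n$. ∎

#### Proof of Proposition 3.1

Use the same construction with $Y\sim$ Bernoulli$(1/4)$, and append an independent Bernoulli$(p_n)$ flag to $X$. The algorithm predicts zero at unflagged points and at training labels. Elsewhere it predicts $1/2+\iota(\phi_sG^j_s-M^{-1/2})$, clipped to $[0,1]$. The information bound is unchanged.

For fixed $n$, clipping has vanishing probability as $\iota\downarrow0$. On $\mathcal E$, the risks $\vartheta_j$ then tend to

$$\frac14+\frac{p_n}2\Pr\nolimits_\xi(Z^j>1)=\frac14+\frac{p_n}2\big\{1-\Phi(V_j^{-1/2})\big\}.$$

The term in braces is continuous and strictly increasing in $V_j\in[0,C_1]$. By (A.5), the two limits differ by at least a constant times $p_n$. Choose $\iota=\iota_n$ small enough and conclude as in step four. ∎

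#### Proof of Theorem 3.2

Let $\mu,\mu_i,\mu_{ij}$ denote $\bar z,\bar z_i,\bar z_{ij}$ for $z_s=\hat\eta_s$.

**Step one: infinitely many repetitions.** Apply Lemma A.2 with $I=[n]$ to $\ell(\mu)-\ell(\eta^*)$, $\ell(\mu_i)-\ell(\eta^*)$ and $\ell(\mu_{ij})-\ell(\eta^*)$. By (A.1) and the Lipschitz condition, $\Lambda=C\varepsilon$ is admissible. Thus

$$\Big\|\frac1n\sum_i\ell(\mu_i)(W_i)-P\ell(\mu)-(\mathbb P_n-P)\ell(\eta^*)\Big\|\le\frac{C\varepsilon}{\sqrt n}.\tag{A.8}$$

**Step two: finitely many repetitions.** Given $D$, both $\check\eta_i$ and $\bar\eta$ are averages of $M$ iid functions, with means $\mu_i$ and $\mu$. Therefore $\|(\check\eta_i-\mu_i)(X_i)\|\le h$ and $\|\bar\eta-\mu\|\le h$. If $\beta=1$, the bound now follows from (A.8).

If $\beta>1$, expand $\ell(\check\eta_i)$ around $\mu_i$ and $\ell(\bar\eta)$ around $\mu$. The remainders contribute at most $Ch^\beta$ in $L^1$. The linear terms contribute $(MK)^{-1}\sum_{m,k}S_{s_{m,k}}$, where

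$$S_s=\frac Kn\sum_{i\in s}\{g_i(W_i)-Pg\},\qquad g_i=\ell'(\mu_i)(\hat\eta_s-\mu_i),\qquad g=\ell'(\mu)(\hat\eta_s-\mu).$$

The definitions of $\mu_i$ and $\mu$ give $E[S_s\mid D]=0$ for a uniform $s$. Since repetitions are conditionally independent, the linear contribution has norm at most $\|S_s\|/\sqrt M$.

To bound $\|S_s\|$, fix $s$ and set $g_{ij}=\ell'(\mu_{ij})(\hat\eta_s-\mu_{ij})$ for $i,j\in s$. Write $d_1=|\mu_i-\mu_{ij}|$ and $d_2=|\hat\eta_s-\mu_i|\le1$. Treating $d_1\le n^{-1/2}$ and $d_1>n^{-1/2}$ separately,

$$|g_i-g_{ij}|\le C(d_1^{\beta-1}d_2+d_1)\le Cn^{(1-\beta)/2}(d_2+\sqrt n\,d_1).$$

By (A.1) and $\|d_2\|\le2\varepsilon$, this has norm at most $C\varepsilon n^{(1-\beta)/2}$. The same bound holds for $g_i-g$, and $\|g_i\|\le C\varepsilon$. Lemma A.2 with $I=s$ and $\Lambda=C\varepsilon n^{1-\beta/2}$ gives $\|S_s\|\le C\varepsilon n^{(1-\beta)/2}$. This proves the main bound.

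Comparing $h$ with $n^{-1/2}$ shows that $hn^{(1-\beta)/2}\le h^\beta+n^{-1/2}$, which gives the second claim. If $h=o(n^{-1/(2\beta)})$, then $hn^{(1-\beta)/2}=o(n^{-1/2})$ because $\beta+1/\beta\ge2$. This gives (2.1). ∎

#### Proof of Corollary 3.1

Note that $\sqrt n\,h^\beta=(\varepsilon^2n^{1/\beta}/M)^{\beta/2}$. If the limit inferior is positive, this tends to zero with $\varepsilon$, and Theorem 3.2 applies. Otherwise, pass to a subsequence on which $M/n^{1/\beta}\to0$, and take $\varepsilon=(M/n^{1/\beta})^{1/4}$. Then $\varepsilon\to0$, $M\le n$ eventually, and $\sqrt n\,h^\beta\to\infty$. Theorem 3.1 excludes an $O_P(n^{-1/2})$ error. ∎

### A.3 Proof of Theorem 4.1

I first bound the error for one exponential loss, and then integrate the bound. Call $(\psi,\zeta,p)$ *admissible* if $|\psi|\le1$, $p\in[0,1]$ and $\operatorname{Re}\{\zeta(u-p)\}\le1$ for all $u\in[0,1]$. Constants in the first two steps depend only on $K$.

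**Step one: an orthogonal decomposition.** Fix an admissible triple and let $f(w,u)=\psi(w)e^{\zeta(u-p)}$. Put

$$z_s=e^{\zeta(\hat\eta_s-p)/J}-1,\qquad z^*=e^{\zeta(\eta^*-p)/J}-1,\qquad \varrho=e|\zeta|/J .$$

These functions and their conditional means take values in the convex set

$$\mathcal Z=\{v\in\mathbb C:\ |v|\le\varrho,\ |1+v|\le e^{1/J}\},$$

and $\|z_s-z^*\|\le\varrho\varepsilon$.

The estimator (4.1) has factors $1+K\mathbb I\{i\in s_m\}z_{s_m}$, and $f(\bar\eta)$ has factors $1+z_{s_m}$. Expand them around their conditional means $1+\bar z_i$ and $1+\bar z$. The difference between (4.1) and $Pf(\bar\eta)$ becomes $\sum_{B\subseteq[J]}H_B$, where, with $d=|B|$,

$$H_B=\frac1n\sum_i\Big[\psi(1+\bar z_i)^{J-d}\prod_{m\in B}\big(K\mathbb I\{i\in s_m\}z_{s_m}-\bar z_i\big)\Big](W_i)-P\Big[\psi(1+\bar z)^{J-d}\prod_{m\in B}(z_{s_m}-\bar z)\Big].$$

Given $D$, the term $H_B$ depends only on the splits and seeds indexed by $B$. It has mean zero when any one split and its seed are integrated out. Hence the $H_B$ are orthogonal.

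**Step two: bounding the terms.** The map $v\mapsto(1+v)^J$ is $eJ$-Lipschitz on $\mathcal Z$. The argument for (A.8) therefore gives

$$\|H_\emptyset-(\mathbb P_n-P)f(\eta^*)\|\le C|\zeta|\varepsilon/\sqrt n .$$

For $d\ge1$ and $A\subseteq B$, let $I_A=\bigcap_{m\in A}s_m$, with $I_\emptyset=[n]$. Set

$$\Gamma_A(v)=\psi\,(1+v)^{J-d}(-v)^{d-|A|}\prod_{m\in A}z_{s_m}.$$

Multiplying out the products over $B$ gives

$$H_B=\sum_{A\subseteq B}K^{|A|}\left[\frac1n\sum_{i\in I_A}\{\Gamma_A(\bar z_i)(W_i)-P\Gamma_A(\bar z)\}+\Big(\frac{|I_A|}n-K^{-|A|}\Big)P\Gamma_A(\bar z)\right].$$

On $\mathcal Z$, the map $\Gamma_A$ is bounded by $e\varrho^d$ and has Lipschitz constant at most $e(J\varrho^d+d\varrho^{d-1})$. The models indexed by $A$ use no observation in $I_A$. Conditional on the splits, Lemma A.2 and (A.1) thus bound the norm of the first term in brackets by $C\varrho^d(|\zeta|+d)/\sqrt n$.

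The indicators of $i\in I_A$ have mean $K^{-|A|}$ and nonpositive covariances. The second term in brackets therefore has norm at most $e\varrho^d/\sqrt n$. Using $\sum_AK^{|A|}=(K+1)^d$, $d\le2^d$ and $2e(K+1)\le9K$,

$$\|H_B\|\le\frac{C(1+|\zeta|)}{\sqrt n}\Big(\frac{9K|\zeta|}J\Big)^d .$$

Put $C_K=81K^2$. Sum the squares over nonempty $B$, using $(1+x/J)^J-1\le xe^x$ with $x=C_K|\zeta|^2/J$. This yields

$$\sqrt n\,\Big\|\sum_BH_B-(\mathbb P_n-P)f(\eta^*)\Big\|\le C\,\Omega(\zeta),\qquad \Omega(\zeta)=(1+|\zeta|)\Big(\varepsilon+\frac{|\zeta|}{\sqrt J}\Big)e^{C_K|\zeta|^2/J}.$$

**Step three: mixtures.** Suppose $\ell$ is uniformly within $\delta$ of $\int\psi e^{\zeta(u-p)}d\nu$, where $\nu$ is a finite positive measure indexing admissible triples. Define $\hat\theta_{\rm ss}$ as the real part of the $\nu$-integral of (4.1). Minkowski's inequality gives

$$\sqrt n\,\big\|\hat\theta_{\rm ss}-\theta_{\bar\eta}-(\mathbb P_n-P)\ell(\eta^*)\big\|\le3\sqrt n\,\delta+C\int\Omega(\zeta)\,d\nu.\tag{A.9}$$

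It remains to choose $\nu$ in each case.

*Case (a).* The monomial $u^k$ is the average of $k!\,\zeta^{-k}e^{\zeta u}$ over the unit circle. This represents $\ell$ exactly, with $p=0$, $|\zeta|=1$ and bounded total mass. The right side of (A.9) is $O(\varepsilon+J^{-1/2})$, which proves both claims for polynomials.

*Case (b).* Choose $r_0>0$ so that the closed $r_0$-neighborhood of $[0,1]$ lies inside the domain of holomorphy. Write a point on its boundary as $z=p+r_0\omega$, where $p$ is the nearest point of $[0,1]$ and $|\omega|=1$. For $u\in[0,1]$, we have $\operatorname{Re}\{\bar\omega(u-p)\}\le0$ and

$$\frac1{z-u}=\bar\omega\int_0^\infty e^{-r_0t}e^{t\bar\omega(u-p)}\,dt .$$

Insert this into Cauchy's integral formula for $\ell(w,u)$, and truncate at $t=r_0J/(2C_K)$. The result is an admissible mixture with $\zeta=t\bar\omega$ and $\delta=O(e^{-r_0^2J/(2C_K)})$. On the retained range, $C_Kt^2/J\le r_0t/2$, so the integral in (A.9) is $O(\varepsilon+J^{-1/2})$. If $J\ge2C_Kr_0^{-2}\log n$, then $\sqrt n\,\delta\to0$.

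*Case (c).* Use a bounded linear extension operator to extend $\ell(w,\cdot)$ to a $2\pi$-periodic function with bounded Hölder norm of order $\beta'$. Its $k$th Fourier coefficient is $O((1+|k|)^{-\beta'})$. Take the de la Vallée Poussin mean of the largest degree not exceeding $\sqrt J$. Its Fourier multipliers lie in $[0,1]$, and Jackson's theorem gives $\delta=O(J^{-\beta'/2})=o(n^{-1/2})$. Here $p=0$ and $\zeta$ is purely imaginary, so the mixture is admissible. The integral in (A.9) is at most

$$C\sum_{|k|\le\sqrt J}(1+|k|)^{1-\beta'}\Big(\varepsilon+\frac{|k|}{\sqrt J}\Big).$$

Since $\beta'>2$, this tends to zero by dominated convergence. ∎
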